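\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\fs}{f_{\star}}

\title{A Short Proof of the Optimal Rate of Kernel Regression\\ in Large Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Zhang, Li, Xu and Lin determined the rate of early-stopped kernel regression with an inner-product kernel on $\bbS^d$ when $n\asymp d^\gamma$. We give a short, self-contained proof of their upper and lower bounds, for the same data-dependent stopping time and with the same or better confidence. The main step is that the error $g$ of the estimator satisfies $\E\|g\|_\calH^2=O(1)$ and $\E\|\Sigma g\|_\calH^2=O(1/n)$, where $\Sigma$ is the population covariance operator. Both bounds are second-moment computations. The gaps in the spectrum of $\Sigma$ turn them into the rate $d^p/n+d^{-(p+1)}$, $p=\lfloor\gamma/2\rfloor$, for all $\gamma>0$ at once. No empirical process theory or matrix Bernstein inequality is used. The upper bound holds in expectation and has no logarithmic factor.
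\end{abstract}

\noindent\textbf{Keywords:} kernel regression $\cdot$ early stopping $\cdot$ high-dimensional statistics $\cdot$ minimax rates

\section{Introduction}

In nonparametric regression, one sees noisy values of an unknown function $\fs$ at $n$ random points and looks for an estimator $\hat f$ with small \emph{excess risk} $\|\hat f-\fs\|_{L^2}^2$. A standard method runs gradient flow on the squared loss in a reproducing kernel Hilbert space (RKHS) and stops it early. In fixed dimension, its rate is governed by the decay of the kernel's eigenvalues. When the dimension grows with $n$, the eigenvalues change with $n$ too, and the rates look quite different.

Lu, Zhang, Li, Xu and Lin \cite{source} found these rates for inner-product kernels on the sphere $\bbS^d$, with $n\asymp d^\gamma$ and $\fs$ in the unit ball of the RKHS. Their main result \cite[Theorems 3.3 and 3.4]{source} consists of a minimax lower bound and an upper bound for early stopping. Up to small losses, both have the order
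\begin{equation}\label{eq:rate}
r_n:=\frac{d^{p}}{n}+\frac{1}{d^{p+1}},\qquad p=\lfloor\gamma/2\rfloor .
\end{equation}
The competition between the two terms produces the multiple descents and periodic plateaus described there. This paper gives an elementary proof of that result.

\subsection{Related works}

The stopping rule in \cite{source} is due to Raskutti, Wainwright and Yu \cite{rwy}. For even $\gamma$, the upper bound in \cite{source} follows their analysis through local Rademacher complexities. For other $\gamma$, it also needs a gap between two eigenvalues of the kernel matrix. This gap comes from the matrix Bernstein inequality and from estimates on Gram matrices of spherical harmonics \cite{gmmm}. The error is then bounded in the empirical norm and transferred to $L^2$ block by block.

Later papers treat general source conditions, for ridge regression \cite{krr} and for spectral algorithms including gradient flow \cite{saturation,curves}. Lecu\'e, Li and Shang \cite{fsd} analyze spectral algorithms for general covariance spectra. The exact minimax constant is found in \cite{pinsker}, and the minimax order is also derived in \cite[Proposition I.1]{curves}, so the rate \eqref{eq:rate} is not new. The analyses of gradient flow in \cite{saturation,curves,fsd} reach much further than ours. They concern deterministic stopping times, and they use holomorphic functional calculus to compare empirical and population operators.

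Our tools are older. The operator form of the estimator, the bounds on its filter and the Hilbert--Schmidt perturbation estimate belong to the capacity-independent theory of \cite{bpr,sz,yrc}. Interpolating between a bound on an error and a bound on its residual is a standard device in inverse problems \cite{ehn}. The idea that high-degree terms of the kernel act like a multiple of the identity is familiar from \cite{elk,gmmm,lrz}. For the exponential tail we follow Rakhlin and Sridharan \cite{rs}, who derive tail bounds from the regret inequality for projected gradient descent \cite{zinkevich}.

\subsection{Our contribution}

\emph{The sharp rate from two second moments.} For targets in the RKHS, the capacity-independent argument normally gives the slow rate $n^{-1/2}$. We observe that it gives the sharp rate $r_n$ if it is applied to the two norms $\|g\|_\calH$ and $\|\Sigma g\|_\calH$ of the error $g$. Only the \emph{population} spectrum needs to have a gap, and there are no cases in $\gamma$.

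\emph{Direct proofs of the other ingredients.} The order of the stopping time comes from one diagonally dominant submatrix. The eigenvalue estimates come from the trace and one monomial. The exponential confidence at even $\gamma$ comes from two scalar Chernoff bounds.

The lower bound already has a short proof in the revised version of \cite{source}, by Assouad's hypercube method. We include it for completeness and simplify only its spectral input.

\subsection{Notations}

We write $C,c$ for positive constants that may change between occurrences. They depend only on the fixed quantities $\gamma,c_1,c_2,\sigma,\Phi$ introduced below, as does the threshold in ``$d$ sufficiently large''. For $u$ in a Hilbert space, $u\otimes u$ is the operator $h\mapsto\langle u,h\rangle u$. The subscript $\HS$ marks the Hilbert--Schmidt norm and inner product. The $j$-th coordinate of a vector $x$ is $x_{(j)}$.

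\section{Preliminaries}

The data are
\[
y_i=\fs(x_i)+\epsilon_i,\qquad i=1,\dots,n .
\]
The design $\bX=(x_1,\dots,x_n)$ is i.i.d.\ with law $\rho$ on a compact metric space. The errors $\epsilon_i$ are i.i.d.\ $N(0,\sigma^2)$, with $\sigma>0$, and independent of $\bX$. Put $L^2=L^2(\rho)$ and $\|h\|_n^2=n^{-1}\sum_ih(x_i)^2$.

\begin{assumption}\label{a:kernel}
The kernel $K$ is continuous and positive semidefinite, and $K(x,x)\le\kappa$ for all $x$.
\end{assumption}

\begin{assumption}\label{a:ball}
The function $\fs$ lies in the unit ball $\calB$ of the RKHS $\calH$ of $K$.
\end{assumption}

With $K_x=K(x,\cdot)$, define two operators on $\calH$ and a noise vector:
\[
\Sigma=\E\,[K_{x_1}\otimes K_{x_1}],\qquad
\hS=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i},\qquad
\xi=\frac1n\sum_{i=1}^n\epsilon_iK_{x_i}.
\]
The reproducing property gives $\langle h,\Sigma h\rangle_\calH=\|h\|_{L^2}^2$ and $\langle h,\hS h\rangle_\calH=\|h\|_n^2$. Each of $K_x\otimes K_x$, $\Sigma$ and $\hS$ is positive semidefinite, with trace and Hilbert--Schmidt norm at most $\kappa$.

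Kernel regression stopped at time $t$ is the solution $f_t$ of
\begin{equation}\label{eq:flow}
f_0=0,\qquad
\frac{\mathrm d}{\mathrm dt}f_t=-\frac1n\sum_{i=1}^n\bigl(f_t(x_i)-y_i\bigr)K_{x_i}=-\hS(f_t-\fs)+\xi .
\end{equation}
Let $\hl_1\ge\dots\ge\hl_n$ be the eigenvalues of the matrix $\bigl(K(x_i,x_j)/n\bigr)_{i,j}$. The stopping time of \cite{rwy,source} is $\hT=\widehat\varepsilon_n^{\,-2}$, where $\widehat\varepsilon_n$ is the empirical Mendelson complexity. Squaring the inequality that defines $\widehat\varepsilon_n$ gives
\begin{equation}\label{eq:stop}
\frac1{\hT}=\inf\Bigl\{s>0:\ \tau^2\sum_{j=1}^n\min\{\hl_j,s\}\le ns^2\Bigr\},\qquad \tau=2e\sigma .
\end{equation}

\section{Main results: optimality of kernel regression}\label{sec:main}

The setting of this section is that of \cite{source}.

\begin{assumption}\label{a:scale}
There are fixed $\gamma,c_1,c_2>0$ with $c_1d^\gamma\le n\le c_2d^\gamma$.
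\end{assumption}

\begin{assumption}\label{a:inner}
The law $\rho$ is uniform on $\bbS^d\subset\mathbb R^{d+1}$, $d\ge2$, and $K(x,x')=\Phi(\langle x,x'\rangle)$. Here $\Phi(t)=\sum_{j\ge0}a_jt^j$ on $[-1,1]$, with coefficients $a_j>0$ that do not depend on $d$. We take $\kappa=\Phi(1)$.
\end{assumption}

We use the following textbook facts about spherical harmonics \cite[Chapter 1]{daixu}. The harmonics of degree $k$ form a space of dimension
\begin{equation}\label{eq:dim}
N(d,k)=\binom{d+k-1}{d-1}+\binom{d+k-2}{d-1}\ \ge\ \frac{d^k}{k!},
\end{equation}
which is nondecreasing in $k$. Let $(Y_{k,j})_j$ be an $L^2$-orthonormal basis of this space. By the Funk--Hecke formula and Mercer's theorem,
\begin{equation}\label{eq:mercer}
K(x,x')=\sum_{k\ge0}\mu_k\sum_{j=1}^{N(d,k)}Y_{k,j}(x)Y_{k,j}(x'),\qquad \mu_k\ge0 .
\end{equation}
The nonzero functions $\sqrt{\mu_k}\,Y_{k,j}$ form an orthonormal basis of $\calH$, and they are eigenvectors of $\Sigma$ with eigenvalues $\mu_k$.

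The first two lemmas give the orders of the eigenvalues and of the stopping time. Both orders appear in \cite{source}, and we prove them afresh. All proofs are in the supplement.

\begin{lemma}\label{lem:spectrum}
Under Assumption \ref{a:inner}, for $0\le k\le d$,
\[
\mu_k\ge k!\,a_k\,(3d)^{-k}
\qquad\text{and}\qquad
\sup_{j\ge k}\mu_j\le k!\,\kappa\,d^{-k}.
\]
\end{lemma}

\begin{lemma}\label{lem:time}
Under Assumptions \ref{a:scale} and \ref{a:inner}, there is a constant $L$ such that, for sufficiently large $d$, the time $T=\hT$ satisfies
\begin{equation}\label{eq:T}
\sqrt n/L\le T\le Ln\quad\text{for every design},\qquad \Prob\bigl(T>L\sqrt n\bigr)\le2^{-n}.
\end{equation}
\end{lemma}

Recall $p$ and $r_n$ from \eqref{eq:rate}.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Under Assumptions \ref{a:scale} and \ref{a:inner}, for sufficiently large $d$,
\[
\inf_{\hat f}\sup_{\fs\in\calB}\E\|\hat f-\fs\|_{L^2}^2\ge c\,r_n,
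\]
where the infimum is over all estimators.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions \ref{a:kernel}--\ref{a:inner}, the following hold for sufficiently large $d$.
\begin{itemize}
\item[(i)] $\E\|f_{\hT}-\fs\|_{L^2}^2\le Cr_n$.
\item[(ii)] For every $\delta>0$, with probability at least $1-\delta$, we have $\|f_{\hT}-\fs\|_{L^2}^2\le Cr_n/\delta$.
\item[(iii)] With probability at least $1-3e^{-\sqrt n}$, we have $\|f_{\hT}-\fs\|_{L^2}^2\le Cn^{-1/2}$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:table}
These theorems contain all six assertions of \cite[Theorems 3.3 and 3.4]{source}. Up to constants, those assertions are as follows, for any fixed $\epsilon,\delta>0$.
\begin{center}\small
\begin{tabular}{lllll}
\toprule
Regime & Order of $r_n$ & Lower & Upper & Failure probability\\
\midrule
$\gamma=2p$ & $n^{-1/2}$ & $r_n$ & $r_n$ & $C\exp(-c\sqrt n)$\\
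$2p<\gamma\le2p+1$ & $n^{-(\gamma-p)/\gamma}$ & $r_nn^{-\epsilon}$ & $r_n\log n$ & $\delta+C\exp(-cn^{p/\gamma}\log n)$\\
$2p+1<\gamma<2p+2$ & $n^{-(p+1)/\gamma}$ & $r_n$ & $r_n$ & $\delta+C\exp(-cn^{1-(p+1)/\gamma})$\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds follow from Theorem \ref{thm:lower}. The first upper bound is Theorem \ref{thm:upper}(iii). In the other two, \cite{source} allows all constants to depend on $\delta$, so they follow from Theorem \ref{thm:upper}(ii).
\end{remark}

\section{Bounds for general kernels}\label{sec:general}

The results of this section hold for any design law and make no assumption on the eigenvalues.

\begin{theorem}\label{thm:general}
Let Assumptions \ref{a:kernel} and \ref{a:ball} hold. Let $T$ be a measurable function of $\bX$ satisfying \eqref{eq:T}, and put $g=f_T-\fs$. There is a constant $C$, depending only on $L,\kappa,\sigma$, such that:
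\begin{itemize}
\item[(a)] $\E\|g\|_\calH^2\le C$ and $\E\|\Sigma g\|_\calH^2\le C/n$;
\item[(b)] $\|g\|_{L^2}^2\le Cn^{-1/2}$ with probability at least $1-2^{-n}-2e^{-\sqrt n}$.
\end{itemize}
\end{theorem}

Part (a) gives the rate for every $\gamma$. Part (b) is needed only for the exponential confidence in the first row of the table, and it uses the following comparison of norms.

\begin{lemma}\label{lem:onesided}
Under Assumption \ref{a:kernel}, with probability at least $1-e^{-\sqrt n}$,
\[
\|h\|_{L^2}^2\le2\|h\|_n^2+\frac{5\kappa}{\sqrt n}\|h\|_\calH^2\qquad\text{for all }h\in\calH .
\]
\end{lemma}

\section{Interpretation and comparison}

\subsection{Why two moments suffice}

Let $g_k$ be the degree-$k$ component of the error. The two bounds in Theorem \ref{thm:general}(a) give
\[
\E\|g_k\|_{L^2}^2\le C\min\Bigl\{\mu_k,\frac1{n\mu_k}\Bigr\}.
\]
On the sphere, $1/\mu_k\asymp N(d,k)$ for fixed $k$. The right-hand side therefore has the order of $\min\{\mu_k,N(d,k)/n\}$, the smaller of the costs of ignoring block $k$ and of estimating all its coefficients. This is the quantity that the hypercube argument gives as a lower bound.

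\subsection{Comparison with the earlier proof}

\begin{center}\small
\begin{tabular}{p{0.16\textwidth}p{0.48\textwidth}p{0.26\textwidth}}
\toprule
Step & In \cite{source} & Here\\
\midrule
Eigenvalues & Rodrigues' formula, and monotonicity within each parity & The trace and one monomial\\[3pt]
Order of $\hT$ & Comparison of critical radii, by local Rademacher complexities and Talagrand's inequalities & A diagonally dominant submatrix\\[3pt]
Non-even $\gamma$ & Empirical eigenvalue gap (cases $\gamma<1$, $\gamma=1$, $\gamma>1$), refined bias and variance bounds, blockwise transfer & Two second moments\\[3pt]
Even $\gamma$ & A localized uniform law, and concentration of Gaussian quadratic forms and norms & A telescoping sum and two scalar Chernoff bounds\\
\bottomrule
\end{tabular}
\end{center}

Unlike \cite{saturation,curves,fsd}, we never compare a nonlinear function of $\hS$ with the same function of $\Sigma$. The proof of Theorem \ref{thm:general}(a) links the two operators only through $\Sigma g=\hS g+(\Sigma-\hS)g$. This identity holds for every sample, so a random stopping time causes no difficulty. The general complexity and entropy bounds of \cite[Section 4]{source} are not needed, and we do not reprove them.

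\section{Conclusion and future work}

Early-stopped kernel regression with the rule \eqref{eq:stop} attains the expected minimax risk up to a constant for every $\gamma>0$, and second moments suffice to prove it. The argument works because $1/\hT$ has the same order $n^{-1/2}$ as the fluctuations of $\hS$. Other source conditions can require longer running times. It would be interesting to find an equally short proof for them.

\newpage
\appendix
\begin{center}\Large Supplement: proofs\end{center}

\section{Proofs of the results in Section \ref{sec:main}}

A standard Gaussian vector $Z$ in $\mathbb R^{d+1}$ has a uniform direction that is independent of its length. Hence, for a homogeneous polynomial $q$ of degree $2k$,
\begin{equation}\label{eq:moment}
\int q\,\mathrm d\rho=\frac{\E q(Z)}{\E\|Z\|_2^{2k}}=\frac{\E q(Z)}{(d+1)(d+3)\cdots(d+2k-1)} .
\end{equation}

\subsection{Proof of Lemma \ref{lem:spectrum}}

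Setting $x'=x$ in \eqref{eq:mercer} and integrating gives $\sum_j\mu_jN(d,j)=\kappa$. For $j\ge k$, it follows from \eqref{eq:dim} that $\mu_j\le\kappa/N(d,k)\le k!\,\kappa\,d^{-k}$.

The monomial $Y(x)=x_{(1)}\cdots x_{(k)}$ is a harmonic of degree $k$. By the multinomial theorem, $K(x,x')$ is a sum of terms $x^\alpha x'^\alpha$ with nonnegative coefficients, and $Y(x)Y(x')$ has coefficient $k!\,a_k$. The absolute values of the terms sum to at most $\kappa$, so we may integrate term by term against $Y(x)Y(x')$. Every term contributes a nonnegative multiple of a square. Thus
\[
\mu_k\|Y\|_{L^2}^2=\iint K(x,x')Y(x)Y(x')\,\mathrm d\rho(x)\,\mathrm d\rho(x')\ge k!\,a_k\|Y\|_{L^2}^4 .
\]
Finally, $\|Y\|_{L^2}^2\ge(3d)^{-k}$ by \eqref{eq:moment}. \qed

\subsection{Proof of Lemma \ref{lem:time}}

Since $\sum_j\hl_j=\kappa$, the number $s=\tau\sqrt{\kappa/n}$ belongs to the set in \eqref{eq:stop}. Hence $\hT\ge c\sqrt n$.

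Fix an integer $m>3\gamma$. Call an index $i$ \emph{good} if $|\langle x_i,x_j\rangle|^m\le1/(2n)$ for all $j<i$, and \emph{bad} otherwise. Let $J$ be the number of good indices. The index $1$ is good, so $J\ge1$.

Restricted to the good indices, the matrix $(\langle x_i,x_j\rangle^m)_{i,j}$ has unit diagonal, and its off-diagonal entries have absolute row sums at most $1/2$. Its eigenvalues are therefore at least $1/2$. The kernel $K(x,x')-a_m\langle x,x'\rangle^m$ is positive semidefinite, so the matrix $(K(x_i,x_j))_{i,j}$ has a $J\times J$ principal submatrix with all eigenvalues at least $a_m/2$. By interlacing, $\hl_J\ge a_m/(2n)$. Every $s$ in the set in \eqref{eq:stop} then satisfies
\[
ns^2\ge\tau^2J\min\Bigl\{\frac{a_m}{2n},s\Bigr\},
\qquad\text{so}\qquad
s\ge\frac{\min\{\tau\sqrt{a_mJ/2},\ \tau^2J\}}{n}\ge\frac{c\sqrt J}{n}.
\]
Thus $\hT\le Cn/\sqrt J\le Cn$. It remains to show that $\Prob(J<n/2)\le2^{-n}$.

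By a union bound, Markov's inequality and \eqref{eq:moment},
\[
\Prob(i\text{ is bad}\mid x_1,\dots,x_{i-1})\le n\,(2n)^2\,(2m-1)!!\,d^{-m}\le\frac1{16}
\]
for sufficiently large $d$, because $m>3\gamma$. By successive conditioning, any given $\lceil n/2\rceil$ indices are all bad with probability at most $16^{-n/2}=4^{-n}$. There are at most $2^n$ choices of these indices, which proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

This is the hypercube argument used in \cite{source}. Fix $k\in\{p,p+1\}$, and put $N=N(d,k)$ and $\alpha=\min\{\mu_k/N,\sigma^2/n\}^{1/2}$. Draw $v$ uniformly from $\{-1,1\}^N$ and let $\fs=\alpha\sum_jv_jY_{k,j}$. Then $\|\fs\|_\calH^2=N\alpha^2/\mu_k\le1$.

Given an estimator $\hat f$, let $\hat v_j\in\{-1,1\}$ be the sign of $\langle\hat f,Y_{k,j}\rangle_{L^2}$, with ties resolved as $+1$. By Bessel's inequality,
\[
\|\hat f-\fs\|_{L^2}^2\ge\alpha^2\,\#\{j:\hat v_j\ne v_j\}.
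\]
Condition on $\bX$ and on the signs other than $v_j$. The response vector has law $N(b+v_j\alpha u,\sigma^2I_n)$, where $b$ is fixed and $u=(Y_{k,j}(x_i))_{i\le n}$. The best test of $v_j$ is the likelihood-ratio test. It errs with probability $\Psi(\alpha\|u\|_2/\sigma)$, where $\Psi$ is the standard normal upper tail.

The function $\Psi$ is convex and decreasing on $[0,\infty)$, and $\E\|u\|_2\le\sqrt n$. Jensen's inequality gives $\Prob(\hat v_j\ne v_j)\ge\Psi(1)$. By Lemma \ref{lem:spectrum} and \eqref{eq:dim}, the minimax risk is therefore at least
\[
\Psi(1)N\alpha^2\ge c\min\{d^{-k},d^k/n\}.
\]
Since $2p\le\gamma<2p+2$, this is at least $c\,d^p/n$ for $k=p$ and at least $c\,d^{-(p+1)}$ for $k=p+1$. Averaging the two bounds proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

By Lemma \ref{lem:time}, Theorem \ref{thm:general} applies to $g=f_{\hT}-\fs$. Write $g=\sum_kg_k$, with $g_k$ a harmonic of degree $k$. Then $\|\Sigma g\|_\calH^2=\sum_k\mu_k^2\|g_k\|_\calH^2$. Splitting at degree $p$ and using Lemma \ref{lem:spectrum},
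\begin{align*}
\|g\|_{L^2}^2=\sum_k\mu_k\|g_k\|_\calH^2
&\le\frac{\|\Sigma g\|_\calH^2}{\min_{k\le p}\mu_k}+\Bigl(\sup_{k>p}\mu_k\Bigr)\|g\|_\calH^2\\
&\le C\bigl(d^p\|\Sigma g\|_\calH^2+d^{-(p+1)}\|g\|_\calH^2\bigr).
\end{align*}
Taking expectations and applying Theorem \ref{thm:general}(a) gives (i). Markov's inequality gives (ii). Part (iii) follows from Theorem \ref{thm:general}(b), since $2^{-n}\le e^{-\sqrt n}$ for $n\ge3$. \qed

\section{Proofs of the results in Section \ref{sec:general}}

In this section $\|\cdot\|$ is the norm of $\calH$, and $C$ depends only on $L,\kappa,\sigma$. We twice use the inequality
\begin{equation}\label{eq:chord}
e^{-w}\le1-w/2\qquad(0\le w\le1).
\end{equation}

\subsection{Proof of Theorem \ref{thm:general}}

Put $\lambda=1/T\le L/\sqrt n$ and $S=\hS+\lambda I$. Solving \eqref{eq:flow} gives
\[
g=-e^{-T\hS}\fs+\int_0^Te^{-t\hS}\xi\,\mathrm dt .
\]
For $z\ge0$ we have $(z+\lambda)e^{-Tz}\le\lambda$ and $(z+\lambda)\int_0^Te^{-tz}\,\mathrm dt\le2$. Hence $Sg=-\lambda U\fs+2V\xi$, where $U$ and $V$ are functions of $\hS$ with operator norm at most one. They commute with $S^{-1/2}$, whose norm is at most $\lambda^{-1/2}$. Therefore
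\begin{equation}\label{eq:key}
\|Sg\|\le\lambda+2\|\xi\|,
\qquad
\|S^{1/2}g\|\le\sqrt\lambda+2\|S^{-1/2}\xi\| .
\end{equation}

\paragraph{Part (a).} We have $\E[\|\xi\|^2\mid\bX]=\sigma^2n^{-2}\sum_iK(x_i,x_i)\le\sigma^2\kappa/n$. The first bound in \eqref{eq:key} thus gives
\[
\E\bigl[\|Sg\|^2\mid\bX\bigr]\le C/n .
\]
Let $\Delta=\|\hS-\Sigma\|_\HS$. Then
\[
\|g\|\le T\|Sg\|,
\qquad
\|\Sigma g\|\le\|\hS g\|+\Delta\|g\|\le(1+T\Delta)\|Sg\| .
\]
Since $T$ and $\Delta$ depend only on $\bX$, it suffices to show that $\E T^2\le Cn$ and $\E[T^2\Delta^2]\le C$.

The operator $\hS$ is an average of $n$ i.i.d.\ terms with mean $\Sigma$ and Hilbert--Schmidt norm at most $\kappa$. So $\E\Delta^2\le\kappa^2/n$ and $\Delta\le2\kappa$. Splitting according to whether $T\le L\sqrt n$ and using \eqref{eq:T},
\[
\E T^2\le L^2n+L^2n^22^{-n}\le Cn,
\qquad
\E[T^2\Delta^2]\le L^2\kappa^2+4L^2\kappa^2n^22^{-n}\le C .
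\]

\paragraph{Part (b).} Given $\bX$, the vector $\xi$ is centered Gaussian with covariance $\sigma^2\hS/n$. Diagonalizing $\hS$ gives $\|S^{-1/2}\xi\|^2=\sigma^2Q/n$, where $Q=\sum_jb_jZ_j^2$. Here the $Z_j$ are conditionally independent standard normal variables, and the $b_j\in(0,1)$ are the nonzero eigenvalues of $\hS S^{-1}$. In particular $\sum_jb_j\le\kappa T$. By \eqref{eq:chord},
\[
\E\bigl[e^{Q/4}\mid\bX\bigr]=\prod_j(1-b_j/2)^{-1/2}\le e^{\kappa T/2},
\qquad\text{so}\qquad
\Prob\bigl(Q>2\kappa T+4\sqrt n\bigr)\le e^{-\sqrt n}.
\]
With probability at least $1-2^{-n}-2e^{-\sqrt n}$, we therefore have $T\le L\sqrt n$, $Q\le C\sqrt n$, and the conclusion of Lemma \ref{lem:onesided}. On this event the second bound in \eqref{eq:key} gives
\[
\|g\|_n^2+\frac{\|g\|^2}{L\sqrt n}\le\|g\|_n^2+\lambda\|g\|^2=\|S^{1/2}g\|^2\le\frac{C}{\sqrt n}.
\]
Lemma \ref{lem:onesided} with $h=g$ completes the proof. \qed

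\subsection{Proof of Lemma \ref{lem:onesided}}

We use the method of \cite{rs}. Let $\mathcal C$ be the set of positive semidefinite operators on $\calH$ with $\|A\|_\HS\le1$. It is closed and convex in the Hilbert space of self-adjoint Hilbert--Schmidt operators, so the nearest-point projection $\Pi$ onto $\mathcal C$ does not increase distances. Define
\[
D_i=\Sigma-2K_{x_i}\otimes K_{x_i},\qquad \eta=\frac1{3\kappa\sqrt n},\qquad A_1=0,\qquad A_{i+1}=\Pi(A_i+\eta D_i).
\]
Since $\|D_i\|_\HS\le3\kappa$, every $A\in\mathcal C$ satisfies
\[
\|A_{i+1}-A\|_\HS^2\le\|A_i-A\|_\HS^2-2\eta\langle A-A_i,D_i\rangle_\HS+\frac1n .
\]
Summing over $i$ gives $\sum_i\langle A-A_i,D_i\rangle_\HS\le1/\eta$. Taking $A=h\otimes h$, we obtain for every sample and every $h$ with $\|h\|=1$ that
\begin{equation}\label{eq:regret}
n\bigl(\|h\|_{L^2}^2-2\|h\|_n^2\bigr)\le3\kappa\sqrt n+M,
\qquad M:=\sum_{i=1}^n\langle A_i,D_i\rangle_\HS .
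\end{equation}

The scalar $M$ does not depend on $h$. To bound it, put $W_i=\langle K_{x_i},A_iK_{x_i}\rangle_\calH/\kappa\in[0,1]$ and $w_i=\E[W_i\mid x_1,\dots,x_{i-1}]$. The operator $A_i$ depends only on $x_1,\dots,x_{i-1}$, so $\langle A_i,D_i\rangle_\HS=2\kappa(w_i/2-W_i)$. By \eqref{eq:chord},
\[
\E\bigl[e^{w_i/2-W_i}\mid x_1,\dots,x_{i-1}\bigr]\le e^{w_i/2}(1-w_i/2)\le1 .
\]
Successive conditioning gives $\E e^{M/(2\kappa)}\le1$. By Markov's inequality, $M\le2\kappa\sqrt n$ with probability at least $1-e^{-\sqrt n}$. Substituting this in \eqref{eq:regret} proves the lemma for $\|h\|=1$, and homogeneity extends it to all $h$. \qed

\end{document}
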